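# Relative Errors in a Belief System with Logic Constraints Do Not Accumulate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weights that people give to one another, and to the logical links among their beliefs, are neither known exactly nor constant. We consider a belief system with $n$ agents, $m$ statements and fixed row-stochastic nominal weights. The social weights suffer relative errors of size at most $\epsilon$, and the logic weights of size at most $\delta$, with every row still summing to one. The errors may change arbitrarily with time, agent, statement and current opinions. We prove that no belief ever deviates from its nominal value by more than $104(n^2\epsilon+m^2\delta)$. No assumption on connectivity, periodicity or mixing is needed, and the worst-case order is optimal. For undirected networks with equal-neighbor or symmetric weights, $n^2$ and $m^2$ improve to order $n\log n$ and $m\log m$. For errors that are constant in time, the worst-case displacement of the long-run beliefs has order $\min\{1,\min(n,m)(n\epsilon+m\delta)\}$ when $n,m\ge8$. The main tool is an inequality for the return probabilities of an arbitrary finite Markov chain.

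## Introduction

In the model of Friedkin et al. [1,2], agents repeatedly average their opinions over a social network and over a network of logic constraints. Nedić, Olshevsky and Uribe [3] studied it as a random walk on the Kronecker product of the two networks, and asked whether, how fast and where it converges. Their analysis takes the weights to be exact. An error that depends on the agent or the statement destroys the product structure, and it is committed again at every interaction. Agent-dependent logic has been studied for its effect on consensus [4]. A related model has a local robustness result under a spectral isolation assumption [5].

Perturbation theory for Markov chains offers two kinds of estimates. O'Cinneide [6] showed that a fixed relative error $\epsilon$ moves the stationary distribution of an $N$-state chain by $O(N\epsilon)$. See [7] for a refinement and [8] for a precursor. This concerns only the limit and only constant errors, and here $N$ has order $nm$. Estimates valid at all times, such as [9] and the more recent improvements for Gibbs samplers [10], depend on mixing properties. The mixing time can be arbitrarily large even on two nodes. Bounds independent of both time and mixing are known for regular branching programs, whose transition matrices are doubly stochastic [11,12]. We know of no published bound of this kind for a general stochastic matrix under time-varying errors.

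In this paper, we answer three questions about a belief system with inexact weights:

1. How far can the beliefs drift?
2. What changes on undirected networks?
3. How much do logic constraints amplify errors in the long run?

The two networks contribute additively to the drift, even when the errors couple them. The same proof bounds the effect of time-varying errors on any Kronecker product of finite Markov chains (Theorem 5). Only the model is taken from [3].

## Results

### Belief System with Inexact Weights

Let $A$ be the $n\times n$ matrix of social weights, with graph $\mathcal G$, and let $C$ be the $m\times m$ matrix of logic weights, with graph $\mathcal T$. Both are nonnegative and row-stochastic. Let $\Lambda=\operatorname{diag}(\lambda^i)$ with $0\le\lambda^i\le1$. Starting from $x_0\in[0,1]^{nm}$, the nominal beliefs follow

$$x_{k+1}=(\Lambda A\otimes C)x_k+((I-\Lambda)\otimes I)x_0. \tag{1}$$

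The perturbed beliefs start from $y_0=x_0$ and follow

$$y^i_{k+1}(u)=\tilde\lambda^i\sum_j\tilde A_{ij}\sum_v\tilde C^j_{uv}\,y^j_k(v)+(1-\tilde\lambda^i)x_0^i(u). \tag{2}$$

Here $\tilde C^j$ is the row-stochastic logic matrix used by agent $j$. The row-stochastic matrix $\tilde A$ and the numbers $\tilde\lambda^i\in[0,1]$ may depend on the statement $u$. All of these may depend on the time $k$. We say that the errors have *level* $(\epsilon,\delta)\in[0,1]^2$ if, throughout,

$$|\tilde\lambda^i\tilde A_{ij}-\lambda^iA_{ij}|\le\epsilon\lambda^iA_{ij},\qquad |\tilde\lambda^i-\lambda^i|\le\epsilon(1-\lambda^i),\qquad |\tilde C^j_{uv}-C_{uv}|\le\delta C_{uv}.$$

Weights that depend on the current or past opinions are included, since along any one trajectory they are functions of time.

We will work with the random walk of a substochastic matrix $B$. It moves from $i$ to $j$ with probability $B_{ij}$ and is killed with probability $\kappa_i=1-\sum_jB_{ij}$. Write $p_{ij}(k)=(B^k)_{ij}$, extended by zero to negative $k$. For sequences on $\mathbb Z$, $\|\cdot\|$ is the $\ell^1$ norm, $*$ is convolution, and $\mathbb 1_s$ is the unit mass at $s$. The first-return law $F_i$, the first-visit law $H_{ji}$, the last-exit sequence $J_{iw}$ and the standard facts (10)–(12) are recalled in Methods.

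### How Much Does a Single Excursion Matter?

An error at node $i$ changes the law of the next excursion from $i$. Once the walk is back at $i$, the only trace of that excursion is a delay. We therefore measure how much the return probabilities change under such a delay. Let $\tau\in\{1,2,\dots,\infty\}$ be the first return time to $i$, and define

$$\theta_i(k)=\mathbb E\,|p_{ii}(k-\tau)-p_{ii}(k)|,$$

where a sequence delayed by $\tau=\infty$ is zero.

The first lemma concerns a sequence that is almost invariant under two different random delays. Its proof uses a weighted sum of pairwise distances, an idea adapted from the weight lemma of Braverman, Rao, Raz and Yehudayoff [11].

**Lemma 1.** *Let $g\in\ell^1(\mathbb Z)$ and $d(s)=\|g(\cdot-s)-g\|$. Let $F$ and $\Phi$ be probability distributions on $\{1,2,\dots\}$ with finite means $T_F$ and $T_\Phi$. Then*

$$\sum_sF(s)d(s)\le T_\Phi\|g-F*g\|+T_F\|g-\Phi*g\|.$$

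*Proof.* Put $\Delta_F=\|g-F*g\|$ and $\Delta_\Phi=\|g-\Phi*g\|$. The function $d$ is even and bounded, and $d(0)=0$. By the triangle inequality and shift invariance, for every integer $t$,

$$d(t)\le\sum_s\Phi(s)d(t+s)+\Delta_\Phi,\qquad d(t)\le\sum_sF(s)d(t-s)+\Delta_F. \tag{3}$$

For $t\ge0$ let $\bar\Phi(t)=\sum_{s>t}\Phi(s)$, so that $\bar\Phi(0)=1$ and $\sum_{t\ge0}\bar\Phi(t)=T_\Phi$. Define $V(l)=\sum_{t\ge0}\bar\Phi(t)d(t-l)$. The first inequality in (3) gives

$$V(l)-V(l-1)=d(-l)-\sum_{t\ge1}\Phi(t)d(t-l)\le\Delta_\Phi.$$

Hence $V(s)-V(0)\le s\Delta_\Phi$ for $s\ge1$. Averaging over $F$,

$$T_F\Delta_\Phi\ge\sum_{t\ge0}\bar\Phi(t)\Big[\sum_sF(s)d(t-s)-d(t)\Big].$$

The bracket equals $\sum_sF(s)d(s)$ at $t=0$. By the second inequality in (3), it is at least $-\Delta_F$ for every other $t$. ∎

The next lemma is the central estimate of the paper.

**Lemma 2.** *Let $B$ be substochastic, and let node $i$ lie in a strongly connected component with $N$ nodes. Then $1+\|\theta_i\|\le26N$.*

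*Proof.* Restricting $B$ to the component does not change $\theta_i$, so assume that $B$ has $N$ nodes. Each $\theta_i(k)$ is continuous in $B$, because all values $\tau>k$ contribute equally. By Fatou's lemma, we may assume that all row sums are less than one. Then $\nu'=\mathbf 1'(I-B)^{-1}$ is positive and satisfies $\nu'B\le\nu'$.

Define $D(g)=\mathbb E\|g(\cdot-\tau)-g\|$. This is a bounded, shift-invariant seminorm on $\ell^1(\mathbb Z)$. Thus $D(h*g)\le\|h\|D(g)$, and $\|\theta_i\|=D(p_{ii})$.

*Step 1: paths confined to a set.* Let $S$ be a set of nodes containing $i$ and $j$. A superscript $S$ refers to the walk killed on leaving $S$. We claim that

$$D(p^S_{ji})\le\frac{4\nu(S)}{\nu_j}+2. \tag{4}$$

Put $g=p^S_{ji}$ and $R_{ab}=\|p^S_{ab}\|$. For $a\in\{i,j\}$, let $\hat F_a=F_a^S+R_{aa}^{-1}\mathbb 1_1$. By (11) and (12), this is a probability distribution with mean at most $\nu(S)/\nu_a$.

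By (10), $g$ is the convolution of $p^S_{aa}$ with a nonnegative sequence. So $g-F_a^S*g$ is nonnegative, and its norm is its sum, $R_{ji}/R_{aa}$. Using (11),

$$\|g-\hat F_i*g\|\le\frac{2R_{ji}}{R_{ii}}\le2,\qquad \|g-\hat F_j*g\|\le\frac{2R_{ji}}{R_{jj}}\le\frac{2\nu_i}{\nu_j}.$$

Lemma 1, with $F=\hat F_i$ and $\Phi=\hat F_j$, now gives

$$\sum_sF_i^S(s)\,\|g(\cdot-s)-g\|\le\frac{\nu(S)}{\nu_j}\cdot2+\frac{\nu(S)}{\nu_i}\cdot\frac{2\nu_i}{\nu_j}=\frac{4\nu(S)}{\nu_j}.$$

This accounts for the excursions that return to $i$ without leaving $S$. The complementary event has probability $1/R_{ii}$, so it contributes at most $2\|g\|/R_{ii}\le2$ to $D(g)$. This proves (4).

*Step 2: grouping the nodes.* Let $S_0$ be the set of all nodes. Given a nonempty $S_l$, take its nodes in decreasing order of $\nu$ until their total weight first reaches $\nu(S_l)/2$. Call this group $W_l$, let $\mu_l$ be its smallest weight, and put $S_{l+1}=S_l\setminus W_l$. There are at most $N$ nonempty groups, and we take all later groups to be empty.

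By construction, $\nu(W_l)-\mu_l<\nu(S_l)/2$. Every node of $W_{l+1}$ has weight at most $\mu_l$. Therefore

$$\nu(S_l)\le2\nu(S_{l+1})+2\mu_l\le4\nu(W_{l+1})+2\mu_l\le(4|W_{l+1}|+2)\mu_l. \tag{5}$$

*Step 3: classifying the paths.* For a path from $i$ to $i$, let $l$ be the smallest index such that the path meets $W_l$, and let $j$ be the first node of $W_l$ that it visits. The whole path lies in $S_l$. Consequently

$$p_{ii}=\sum_{l:\,i\in S_l}\ \sum_{j\in W_l}h_{l,j}*p^{S_l}_{ji}.$$

Here $h_{l,j}(k)$ is the probability that the walk from $i$, killed outside $S_l$, first enters $W_l$ at time $k\ge0$ and at node $j$. Since $\sum_j\|h_{l,j}\|\le1$, inequalities (4) and (5) give

$$D(p_{ii})\le\sum_{l:\,i\in S_l}(16|W_{l+1}|+10)\le16(N-1)+10N.\qquad∎$$

### How Far Can the Beliefs Drift?

Define the *gain* of a substochastic matrix by

$$\sigma(B)=\max_j\sum_i\|H_{ji}\|\,(1+\|\theta_i\|).$$

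This is the largest expected sum of $1+\|\theta_i\|$ over the distinct nodes visited by the walk. In particular, $\sigma(B)\ge1$.

For a graph $\mathcal G$, let $\omega(\mathcal G)$ be the largest sum of squared component sizes along a directed path of its condensation. A walk meets only the components on one such path. Moreover, every component of $\Lambda A$ is contained in a component of $A$. Lemma 2 therefore gives

$$\sigma(\Lambda A)\le26\,\omega(\mathcal G)\le26n^2,\qquad \sigma(C)\le26\,\omega(\mathcal T)\le26m^2. \tag{6}$$

The immediate effect of an error on a vector $z$ is controlled by the local disagreement

$$(\Gamma_Bz)_i=\sum_jB_{ij}\,|z_j-(Bz)_i|+\kappa_i\,|(Bz)_i|.$$

For each $i$, this is a seminorm in $z$. Suppose that the entries and killing probabilities of $\tilde B$ differ from those of $B$ by relative errors at most $\epsilon$. Then

$$|((\tilde B-B)z)_i|=\Big|\sum_j(\tilde B_{ij}-B_{ij})\big(z_j-(Bz)_i\big)-(\tilde\kappa_i-\kappa_i)(Bz)_i\Big|\le\epsilon(\Gamma_Bz)_i. \tag{7}$$

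Now let $P=B\otimes Q$, where $Q$ is substochastic. On the product space, $B$ and $\Gamma_B$ act on the first coordinate and $Q$ on the second. Absolute values and inequalities are entrywise. Fix a finite horizon $K$. For a sequence of vectors $f=(f_0,\dots,f_K)$, put

$$(\mathcal Rf)_k=\sum_{t=0}^kP^tf_{k-t},\qquad \|f\|_*=\max_{k\le K}\|(\mathcal R|f|)_k\|_\infty.$$

Thus $y=\mathcal Rf$ solves $y_0=f_0$, $y_{k+1}=Py_k+f_{k+1}$, and $\|\cdot\|_*$ is a norm. The next lemma bounds the disagreement produced by any input, with a constant that involves neither $Q$ nor $K$.

**Lemma 3.** *Let $y=\mathcal Rf$. Define $g_0=0$ and $g_k=Q\,\Gamma_By_{k-1}$ for $1\le k\le K$. Then $\|g\|_*\le\sigma(B)\|f\|_*$.*

*Proof.* For $b\ge1$, let $\gamma_b$ be the matrix obtained by applying $\Gamma_B$ to each column of $B^{b-1}$. That is,

$$(\gamma_b)_{iw}=\sum_jB_{ij}\,|p_{jw}(b-1)-p_{iw}(b)|+\kappa_i\,p_{iw}(b).$$

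Put $\gamma_0=0$. The seminorm property gives

$$g_k\le\sum_{b=1}^k(\gamma_b\otimes Q^b)\,|f_{k-b}|. \tag{8}$$

Split the walk from $j$ at its first visit to $i$:

$$p_{jw}(b-1)=\sum_{s\ge1}H_{ji}(s-1)\,p_{iw}(b-s)+\alpha_j,$$

where $\alpha_j$ accounts for the paths that avoid $i$. It follows that

$$|p_{jw}(b-1)-p_{iw}(b)|\le\sum_{s\ge1}H_{ji}(s-1)|p_{iw}(b-s)-p_{iw}(b)|+(1-\|H_{ji}\|)p_{iw}(b)+\alpha_j.$$

We have $\sum_jB_{ij}H_{ji}(s-1)=F_i(s)$ and $\sum_jB_{ij}\alpha_j=J_{iw}(b)$. Since $p_{iw}=p_{ii}*J_{iw}$, we obtain

$$(\gamma_b)_{iw}\le\mathbb E|p_{iw}(b-\tau)-p_{iw}(b)|+J_{iw}(b)\le\big((\theta_i+\mathbb 1_0)*J_{iw}\big)(b).$$

Convolve this inequality with $p_{ji}=H_{ji}*p_{ii}$ and sum over $i$. Convolution is commutative, so $p_{ii}$ and $J_{iw}$ recombine into $p_{iw}$. The result is

$$\sum_{a+b=t}B^a\gamma_b\le\sum_{s=0}^tM_sB^{t-s},\qquad (M_s)_{ji}=\big(H_{ji}*(\theta_i+\mathbb 1_0)\big)(s). \tag{9}$$

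Combining (8) and (9),

$$(\mathcal Rg)_k\le\sum_{t=0}^k\sum_{s=0}^t(M_sB^{t-s}\otimes Q^t)|f_{k-t}|=\sum_{s=0}^k(M_s\otimes Q^s)(\mathcal R|f|)_{k-s}.$$

The row sums of $\sum_sM_s$ are at most $\sigma(B)$, and those of each $Q^s$ are at most one. Hence every entry of the last vector is at most $\sigma(B)\|f\|_*$. ∎

Errors produce disagreement, which in turn produces further errors. A small-gain argument in the sense of Zames [13] closes this loop.

**Theorem 4.** *Under arbitrary errors of level $(\epsilon,\delta)$, the systems (1) and (2) satisfy*

$$\sup_k\|y_k-x_k\|_\infty\le4\big(\sigma(\Lambda A)\,\epsilon+\sigma(C)\,\delta\big)\le104\big(\omega(\mathcal G)\,\epsilon+\omega(\mathcal T)\,\delta\big)\le104\,(n^2\epsilon+m^2\delta).$$

*Proof.* Let $B=\Lambda A$, so that $\kappa_i=1-\lambda^i$, and let $P=B\otimes C$. Then $x=\mathcal Rf$, where $f_0=x_0$ and $f_k=\kappa x_0$ for $k\ge1$. Because $f\ge0$ and $x_k\le1$, we have $\|f\|_*\le1$. Taking all initial beliefs equal to one shows also that $\|(0,\kappa,\kappa,\dots)\|_*\le1$.

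Write $\tilde C$ and $\tilde B$ for the two perturbed operators applied at step $k$. Then $y=\mathcal R(f+e)$, where $e_0=0$ and

$$e_{k+1}=\tilde B(\tilde C-C)y_k+(\tilde B-B)Cy_k+(\tilde\kappa-\kappa)x_0.$$

Inequality (7) holds row by row, so it applies although the errors depend on the other coordinate. Also $\tilde B\le2B$, and $\Gamma_BCy_k\le C\,\Gamma_By_k$ by convexity. Thus

$$|e_{k+1}|\le2\delta\,B\,\Gamma_Cy_k+\epsilon\,C\,\Gamma_By_k+\epsilon\kappa.$$

Apply Lemma 3 once to each factor. With $\eta=2(\sigma(B)\epsilon+\sigma(C)\delta)$, this gives

$$\|e\|_*\le\big(2\delta\sigma(C)+\epsilon\sigma(B)\big)(1+\|e\|_*)+\epsilon\le\eta\,(1+\|e\|_*).$$

The norm $\|e\|_*$ is finite because the horizon is finite. If $\eta\le1/2$, then $\|y_k-x_k\|_\infty\le\|e\|_*\le2\eta$ for every $k\le K$, and $K$ is arbitrary. If $\eta>1/2$, the same bound holds because all beliefs lie in $[0,1]$. The remaining inequalities follow from (6). ∎

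Convergence times are preserved as well. Suppose that $\Lambda=I$ and that $t$ nominal steps always reduce the spread, $\max x-\min x$, by a factor of four. If $104(n^2\epsilon+m^2\delta)\le1/8$, then any $t$ consecutive perturbed steps reduce the spread by a factor of two. To see this, rescale the current beliefs to $[0,1]$ and apply Theorem 4.

The argument extends to any number of factors and to arbitrary relative errors in the product matrix.

**Theorem 5.** *Let $P=P_1\otimes\dots\otimes P_r$, where $r\ge1$ and $P_a$ is a stochastic matrix on $N_a$ states. Let $\tilde P^{(1)},\tilde P^{(2)},\dots$ be any stochastic matrices with $|\tilde P^{(k)}-P|\le\epsilon P$ entrywise. For every $k$, corresponding rows of $\tilde P^{(k)}\cdots\tilde P^{(1)}$ and $P^k$ are at total variation distance at most $52\,\epsilon\sum_aN_a^2$.*

*Proof.* Let $Q_a$ be the product of all factors other than $P_a$. Let $Z=(Z_1,\dots,Z_r)$ be one step of $P$ from a given state. For a vector $z$, write $z(Z)-\mathbb Ez(Z)$ as the sum of the differences

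$$\mathbb E[z(Z)\mid Z_1,\dots,Z_a]-\mathbb E[z(Z)\mid Z_1,\dots,Z_{a-1}].$$

The coordinates are independent, so Jensen's inequality gives $\Gamma_Pz\le\sum_aQ_a\Gamma_{P_a}z$.

Let $y_0$ be the indicator of a set and put $y_k=\tilde P^{(k)}y_{k-1}$. Then $y=\mathcal R(f+e)$, with $f=(y_0,0,0,\dots)$, $e_0=0$ and $e_k=(\tilde P^{(k)}-P)y_{k-1}$. By (7) and Lemma 3,

$$\|e\|_*\le\eta(1+\|e\|_*),\qquad \eta=\epsilon\sum_a\sigma(P_a)\le26\,\epsilon\sum_aN_a^2.$$

As before, $\|y_k-P^ky_0\|_\infty\le2\eta$. ∎

For $r$ factors of bounded size, this bound is $O(r\epsilon)$. Applying [6] to the product would give a constant exponential in $r$, even for the stationary distribution under a fixed error.

### What Changes on Undirected Networks?

For reversible weights, the size of the component in Lemma 2 can be replaced by a logarithm.

**Lemma 6.** *Suppose that $\nu_iA_{ij}=\nu_jA_{ji}$ for a positive probability vector $\nu$, and let $B=\Lambda A$. Then $1+\|\theta_i\|\le7+4\log(1/\nu_i)$.*

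*Proof.* By Fatou's lemma, assume that $0<\lambda^j<1$ for all $j$. Then $\nu'B\le\nu'$, and $B$ is reversible with respect to $(\nu_j/\lambda^j)_j$. Hence $p_{ii}(k)=\int z^k\,\mu(dz)$ for a probability measure $\mu$ with finite support in $(-1,1)$. The sequence $a(k)=\int|z|^k\mu(dz)$ is nonincreasing and equals $p_{ii}(k)$ for even $k$.

The distance between $(z^k)_{k\ge0}$ and its delay by $s$ is $\sum_{k<s}|z|^k+|1-z^s|/(1-|z|)$. Therefore

$$\|p_{ii}(\cdot-s)-p_{ii}\|\le2\sum_{k<s}a(k)+2\beta\,\mathbf 1\{s\text{ odd}\},\qquad \beta=\int\frac{\mu(dz)}{1+z}.$$

By (10), $1/\beta=1-\sum_s(-1)^sF_i(s)\ge2\sum_{s\text{ odd}}F_i(s)$. So the term involving $\beta$ contributes at most one to $\|\theta_i\|$. By (11), the event $\tau=\infty$ contributes exactly one. Writing $b(k)=\sum_{s>k}F_i(s)$, we get

$$\|\theta_i\|\le2+2\sum_{k\ge0}a(k)b(k).$$

Let $L_k=\sum_{l=0}^kb(l)$. Splitting at the last visit to $i$ gives $\sum_{l=0}^{t}b(l)p_{ii}(t-l)\le1$ for every $t$. Take $t$ to be the largest even integer not exceeding $k$, and keep only the even $l$. Since $b$ is nonincreasing, this yields $a(k)L_k\le2$. By (12), $L_k\le1/\nu_i$. Hence

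$$\sum_ka(k)b(k)\le\int_0^{1/\nu_i}\min(1,2/t)\,dt\le2+2\log(1/\nu_i).\qquad∎$$

**Theorem 7.** *Suppose that each of $A$ and $C$ either is symmetric or gives equal weights to the neighbors in an undirected graph, with self-loops allowed. Then, for every $\Lambda$ and arbitrary errors of level $(\epsilon,\delta)$,*

$$\sup_k\|y_k-x_k\|_\infty\le4n(7+8\log n)\,\epsilon+4m(7+8\log m)\,\delta.$$

*Proof.* For $A$, take $\nu$ uniform in the first case and proportional to the degrees in the second. In both cases $\nu_i\ge n^{-2}$. Argue likewise for $C$, and apply Lemma 6 and Theorem 4. ∎

The bound is within a logarithmic factor of optimal. Consider a path with an even number $n$ of nodes, a self-loop at each end, and $\Lambda=I$. Change the two weights of each node from $1/2$ to $(1\pm\epsilon)/2$, always favoring the same direction. The ratio of the stationary masses of the two halves changes from $1$ to $((1+\epsilon)/(1-\epsilon))^{n/2}$. If the initial belief is the indicator of one half, the consensus moves by order $\min(1,n\epsilon)$.

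Table 1 collects the estimates. Any row can be used for either network in Theorem 4.

| Network on $N$ nodes | Weights | Upper bound on $\sigma$ |
|---|---|---|
| Any directed graph | Any | $26N^2$ |
| Components of size at most $s$, at most $\ell$ on any path | Any | $26\ell s^2$ |
| Acyclic apart from self-loops, at most $\ell$ nodes on any path | Any | $26\ell$ |
| Any undirected graph | Equal-neighbor or symmetric | $N(7+8\log N)$ |

**Table 1.** Gain of a social network or a network of logic constraints.

### How Much Do Logic Constraints Amplify Errors?

The extremal networks combine two mechanisms. A run of $L$ rare transitions multiplies a relative error by $L$, a device familiar from finite-memory testing [8,14]. Counting such runs modulo $h$ multiplies the error again, by order $h$.

**Lemma 8.** *Let $L\ge3$, let $h\ge2$ divide $L$, and let $\zeta=e^{2\pi\mathrm i/h}$ and $0<\epsilon\le1$. There are stochastic matrices $M,\tilde M$ on $2L$ nodes with $|\tilde M-M|\le\epsilon M$, a node $0$, a vector $f$ with entries of modulus one, and $\lambda\in(0,1)$, such that*

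$$\Big|(1-\lambda)\sum_{t\ge0}(\lambda\zeta)^t\big((\tilde M^t-M^t)f\big)_0\Big|\ge\frac17\min\Big\{1,\frac{Lh\epsilon}{2\pi}\Big\}.$$

*Proof.* Take main nodes $0,\dots,L-1$, read modulo $L$, and side nodes $1',\dots,L'$. For $0<\rho\le1/4$ and $1\le s\le1+\epsilon$, define $M_s$ as follows.

- A main node $j\ne0$ moves to $j+1$.
- Node $0$ moves to $1'$ with probability $s\rho$, to $2$ with probability $\rho^L$, and otherwise to $1$.
- A side node $j'$ with $j<L$ moves to $(j+1)'$ with probability $s\rho$, and otherwise to the main node $j+1$.
- Node $L'$ moves to $0$.

Then $|M_s-M_1|\le\epsilon M_1$. The return time $\tau$ to node $0$ equals $L+1$ with probability $s^L\rho^L$, equals $L-1$ with probability $\rho^L$, and otherwise equals $L$.

Put $f_j=f_{j'}=\zeta^{-j}$ and $a=|1-\zeta|$, and define $\lambda$ by $1-\lambda^L=a^2\rho^L$. Let $Z_t$ be the walk from node $0$. Renewal at $\tau$ gives

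$$Y_s:=(1-\lambda)\sum_{t\ge0}(\lambda\zeta)^t(M_s^tf)_0=\frac{(1-\lambda)\,\mathbb E\sum_{t<\tau}(\lambda\zeta)^tf_{Z_t}}{1-\mathbb E(\lambda\zeta)^\tau}.$$

On an excursion of length $L$, we have $\zeta^tf_{Z_t}=1$ throughout. Divide the numerator and denominator by $\rho^L$ and let $\rho\to0$. The numerator tends to $a^2$. The denominator tends to

$$a^2+s^L(1-\zeta)+(1-\bar\zeta)=2a^2+(s^L-1)(1-\zeta).$$

Thus $Y_s\to1/(2+\xi)$ with $|\xi|=(s^L-1)/a$, and $Y_1\to1/2$.

Since $(1+\epsilon)^L-1\ge L\epsilon$, we can choose $s$ so that $|\xi|=\min\{1,L\epsilon/a\}$. The limit of $|Y_s-Y_1|$ is then at least $|\xi|/6$. Finally, $a\le2\pi/h$. Take $M=M_1$ and $\tilde M=M_s$ with $\rho$ sufficiently small. ∎

When the errors are constant in time, the time averages of $x_k$ and $y_k$ converge. We call their limits $x_\infty$ and $y_\infty$ the *long-run beliefs*. They are the ordinary limits whenever those exist.

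**Theorem 9.** *Let $n,m\ge8$ and $\epsilon,\delta\in[0,1]$. Take worst cases over all belief systems with $n$ agents and $m$ statements, all initial beliefs, and errors of level $(\epsilon,\delta)$. The following hold up to universal constant factors.*

*(i) The worst case of $\sup_k\|y_k-x_k\|_\infty$ is*

$$\min\{1,\ n^2\epsilon+m^2\delta\}.$$

*(ii) For errors that are constant in time, the worst case of $\|y_\infty-x_\infty\|_\infty$ is*

$$\min\{1,\ \min(n,m)\,(n\epsilon+m\delta)\}.$$

*Both lower bounds are achieved by replacing just one of $A$ and $C$ with a fixed matrix.*

*Proof. Upper bounds.* Part (i) is Theorem 4. For (ii), suppose that $n\le m$. First introduce only the social errors. By Theorem 4, this moves the long-run beliefs by at most $104n^2\epsilon$.

Next introduce the logic errors. We claim that this moves the long-run beliefs by at most $2nm\delta$, so we may assume that $\delta<1/2$. Represent each system by a stochastic matrix on $2nm$ nodes, with the initial beliefs as absorbing nodes. Every entry changes by a factor in $[1-\delta,1+\delta]$. Each forest in formula (13) has at most $nm$ edges. Hence each entry of the long-run matrix is multiplied by at least

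$$\Big(\frac{1-\delta}{1+\delta}\Big)^{nm}\ge1-2nm\delta,$$

which proves the claim. If $m<n$, introduce the two kinds of errors in the opposite order.

*Lower bound in (ii).* Put $h=\min\{m,\lfloor n/2\rfloor\}$, and let $L$ be the largest multiple of $h$ with $2L\le n$. Then $L\ge3$, $L\ge n/5$ and $h\ge\min(n,m)/3$.

Take $A=M$, $\tilde A=\tilde M$ and $\Lambda=\lambda I$ from Lemma 8. Let the logic constraints form a directed cycle, with $C_{v,v+1}=1$ for $v$ modulo $h$. Pad both networks with isolated nodes carrying self-loops. For a complex number $\alpha$ of modulus one, use the initial beliefs

$$x_0^j(v)=\tfrac12\big(1+\operatorname{Re}(\alpha f_j\zeta^v)\big).$$

We have $x_\infty=(1-\lambda)\sum_t\lambda^t(A^t\otimes C^t)x_0$, and likewise for $y_\infty$. For a suitable $\alpha$, the belief of agent $0$ on statement $0$ therefore moves by half the quantity in Lemma 8. This is at least a constant times $\min\{1,n\min(n,m)\epsilon\}$.

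The formula for $x_\infty$ is symmetric in the two networks. Exchanging their roles gives a constant times $\min\{1,m\min(n,m)\delta\}$. The larger of the two bounds has the required order.

*Lower bound in (i).* Apply Lemma 8 with $h=L=\lfloor n/2\rfloor$. The weights $(1-\lambda)\lambda^t$ sum to one, so $|((\tilde M^t-M^t)f)_0|$ is at least a constant times $\min\{1,n^2\epsilon\}$ for some $t$. Take $A=M$, $\tilde A=\tilde M$ and $\Lambda=I$, with initial beliefs $\frac12(1+\operatorname{Re}(\alpha f_j))$ on every statement. The same construction in the logic network gives the term $m^2\delta$. ∎

With a single statement, formula (13) shows that constant social errors move the long-run beliefs by at most $2n\epsilon$, and the path example attains this order. Thus logic constraints multiply the worst-case long-run sensitivity to social errors by order $\min(n,m)$. The amplification grows with the number of statements until that number is comparable to the number of agents, and then it stops.

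## Discussion

We have shown that the sizes of the two networks, and more precisely of their strongly connected components, limit the effect of relative errors on a belief system. The bound holds however slowly the system converges, and also when it does not converge. In the worst case, errors chosen afresh at every step for each agent and statement do no more damage, up to a constant, than one fixed error in one matrix.

The restriction to relative errors is necessary, since a new edge of arbitrarily small weight can open a closed component and change the limit completely. The proofs also use that the nominal weights are nonnegative and constant in time.

Two quantitative questions remain open. We do not know whether the logarithms in Theorem 7 are needed. Also, Theorem 9 establishes optimality over all networks of given sizes. It does not determine the sensitivity of each individual graph, or the optimal dependence on the number of factors in Theorem 5.

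## Methods

### Random Walks and Return Times

For the walk of a substochastic matrix $B$, we use three sequences, all zero at negative times.

- $F_i(k)$ is the probability that the walk from $i$ first returns at time $k\ge1$.
- $H_{ji}(k)$ is the probability that the walk from $j$ first visits $i$ at time $k\ge0$.
- $J_{iw}(k)$ is the probability that the walk from $i$ is at $w$ at time $k\ge0$ and avoids $i$ at times $1,\dots,k$.

Splitting a path at a first or last visit gives

$$p_{iw}=H_{iw}*p_{ww}=p_{ii}*J_{iw},\qquad p_{ii}=\mathbb 1_0+F_i*p_{ii}. \tag{10}$$

Suppose that all row sums are less than one. Let $R=(I-B)^{-1}$, so that $R_{iw}=\|p_{iw}\|$. If $\nu$ is positive and $\nu'B\le\nu'$, then

$$1-\|F_i\|=\frac1{R_{ii}},\qquad R_{wi}\le R_{ii},\qquad R_{iw}\le\frac{\nu_w}{\nu_i}R_{ii}. \tag{11}$$

The first two relations follow by summing (10). The third is the second one applied to the substochastic matrix with entries $\nu_jB_{ji}/\nu_i$.

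Taking first moments in the last identity of (10) gives $\sum_kk\,p_{ii}(k)=R_{ii}^2\sum_ssF_i(s)$. Also $\sum_k(k+1)p_{ii}(k)=(R^2)_{ii}$. Together with (11), these give a form of Kac's return-time bound:

$$\frac1{R_{ii}}+\sum_ssF_i(s)=\sum_w\frac{R_{iw}R_{wi}}{R_{ii}^2}\le\frac{\sum_w\nu_w}{\nu_i}. \tag{12}$$

### The Markov Chain Tree Theorem

Let $M$ be any finite stochastic matrix, and let $\bar M$ be the limit of the averages of its powers. A *forest* consists of one root in each closed communicating class and one transition of positive probability out of every other node, with no cycles. Its weight is the product of these transition probabilities. The Markov chain tree theorem [15] states that

$$\bar M_{ab}=\frac{\text{total weight of the forests in which the path from }a\text{ ends at }b}{\text{total weight of all forests}}. \tag{13}$$
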